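\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\bits}{\{0,1\}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{On Detecting Defective Items with an Optimal Number of Explicit Tests in Three Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Optimal Number of Explicit Group Tests in Three Rounds}
\institute{}
\maketitle

\begin{abstract}
A group test reports whether a chosen subset of $n$ items contains a defective one. Suppose that the tests are noiseless and that an upper bound $d\le n/2$ on the number of defective items is given. Then $\Theta(d\log(n/d))$ tests are necessary and sufficient for detecting them all, and two rounds of tests are enough. The known two-round algorithms with this complexity rest on matrices that no deterministic polynomial time procedure is known to construct.

We give a deterministic algorithm that runs in time polynomial in $n$, including the construction of its tests, and detects all the defective items with $O(d\log(n/d))$ tests in three rounds. To our knowledge, this is the first such algorithm with any constant number of rounds. For every constant $\gamma>0$, two rounds and the same order of tests suffice for detecting all but $\gamma d$ of the defective items. Each of the two algorithms uses one round more than its non-constructive counterpart.

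Both results follow from a new explicit disperser. For every constant $\epsilon>0$ and all $N>k$, it maps $N$ bits to $k$ bits with error $1/4$, degree $O(N-k)$ and entropy loss $O((N-k)^{\epsilon})$. The earlier explicit dispersers of linear degree that we know of for general lengths need a source of constant entropy rate and lose a constant fraction of its entropy.
\end{abstract}

\section{Introduction}
Let $X=[n]$ be a set of items with an unknown subset $I$ of \emph{defective} items. A \emph{test} is a set $Q\subseteq X$. It is \emph{positive} if it meets $I$, and \emph{negative} if it does not. An \emph{$r$-round} algorithm submits its tests in $r$ batches, and it may choose each batch after seeing the answers to the earlier ones. A one-round algorithm is called \emph{non-adaptive}. In this paper, $d$ is a known upper bound on $|I|$ with $1\le d\le n/2$, and
$$\lambda:=\log(n/d).$$

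One would like an algorithm to make few tests, to use few rounds, and to be \emph{explicit}. By explicit we mean deterministic, correct for every $I$ with $|I|\le d$, and running in time polynomial in $n$, where the time includes the construction of the tests. Any two of these goals can be met. Repeated halving is explicit and makes the optimal number $O(d\lambda)$ of tests, in $\Theta(\lambda)$ rounds. De Bonis, Gasieniec and Vaccaro~\cite{DGV} make $O(d\lambda)$ tests in two rounds, but their matrices are not explicit. The explicit substitutes for those matrices~\cite{Indyk,CK} have $d\cdot\mathrm{polylog}\,n$ rows.

The same obstacle appears when only some of the defective items are wanted. Bshouty and Haddad-Zaknoon~\cite{BH} studied the detection of $\ell$ defective items in the adaptive, non-adaptive, deterministic and randomized settings. (One of the gaps they left was closed in~\cite{B26}.) Their deterministic non-adaptive algorithm detects a constant fraction of the defective items with $O(d\lambda)$ tests, given an estimate of their number. Unlike most of their algorithms, it does not come with a polynomial time construction, since its matrix is obtained by the probabilistic method.

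We show that, for both problems, one additional round is enough to make the algorithm explicit while keeping $O(d\lambda)$ tests. We do not remove this additional round. Explicit algorithms with $O(d\lambda)$ tests that detect a constant fraction of the defective items in one round, or all of them in two, remain open.

\subsection{Explicit Detection in a Constant Number of Rounds}
Figure~\ref{results} lists the results for group testing.

\begin{figure}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|l|c|c|}
\hline
 & Rounds & Output & Tests & Theorem\\
\hline
(1) & 1 & a superset of $I$ of size $d\,2^{O(\lambda^{\epsilon})}$ & $O(d\lambda)$ & \ref{one}\\
(2) & 1 & all but $\gamma d$ defective items & $d\,(2\lambda)^{O(1)}$ & \ref{onesome}\\
(3) & 2 & all but $\gamma d/\lambda^{\beta}$ defective items & $O(d\lambda)$ & \ref{two}\\
(4) & 3 & all the defective items & $O(d\lambda)$ & \ref{three}\\
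\hline
\end{tabular}
\caption{Explicit algorithms for $|I|\le d\le n/2$, where $\lambda=\log(n/d)$. The constants $\epsilon,\gamma\in(0,1)$ are arbitrary, and $\beta>0$ is an absolute constant. The number of tests is optimal up to a constant factor in (3) and (4), and also in (1) when $\lambda$ is large.}\label{results}
\end{figure}

\begin{itemize}
\item Result (1) is the main step. It follows from the disperser of Theorem~\ref{main}. Items are viewed as binary strings, and a string is cut into three consecutive blocks, with the rest ignored. A few nearly uniform bits are extracted from the third block. These bits help to extract a longer seed from the second block, and that seed extracts the entropy of the first block.

There are two costs. The place of the cut is unknown, so many places must be tried. For each place, the number of seeds must be at least proportional to the length of the third block. Ordinarily these costs multiply. We show that the third block can always be taken from one of a constant number of fixed partitions of the coordinates into intervals (Lemma~\ref{structure}), and that an interval of length $w$ needs only $O(w)$ seeds (Lemma~\ref{pair}). The total cost is then the sum of the lengths of the intervals, which is linear.

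\item Result (2) follows the method of~\cite{Indyk,CK}. The difference is that its overhead is polynomial in $\log(n/d)$ and not in $\log n$. We need this in order to apply it to the output of (1).

\item In (3), the first round is (1). It lowers the logarithm of the ratio between the number of candidates and $d$ from $\lambda$ to $O(\lambda^\epsilon)$. For small $\epsilon$, the polynomial overhead of (2) is now only $O(\lambda)$.

\item In (4), the first round is again (1). The second round leaves $O(d\lambda)$ candidates, and the third tests them one by one.
\end{itemize}

\subsection{Known Results for Detecting all the Defective Items}
\begin{itemize}
\item Every deterministic algorithm needs $\log\binom nd\ge d\lambda$ tests. Hwang's adaptive algorithm~\cite{Hwang} is explicit and makes $d\lambda+O(d)$ tests.
\item Li's $r$-round algorithm~\cite{Li} is explicit and makes $O(rd(n/d)^{1/r})$ tests. This is $O(d\lambda)$ for $r=\Theta(\lambda)$.
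\item One round is not enough in general. For $2\le d\le n^{1/3}$ it requires $\Omega(d^2\log n/\log d)$ tests~\cite{DR}. An explicit non-adaptive algorithm with $O(d^2\log n)$ tests is due to Porat and Rothschild~\cite{PR}.
\item Two rounds and $O(d\lambda)$ tests suffice non-constructively~\cite{DGV}, and a random matrix works with high probability~\cite{EGH}. Explicit two-round algorithms follow from selectors~\cite{Indyk,CK}, from condensers~\cite{Cher} and from list-disjunct matrices~\cite{INR}. For general $d$, all of them exceed $d\lambda$ by an unbounded factor.
\end{itemize}

\subsection{Known Results for Dispersers}
For sources of length $N$, Saks, Srinivasan and Zhou~\cite{SSZ}, Ta-Shma~\cite{TaShma}, and Ta-Shma, Umans and Zuckerman~\cite{TUZ} constructed dispersers of degree $\mathrm{poly}(N)$. The last of these has entropy loss $O(\log N)$. Nearly linear degree, with a much larger loss, was obtained in~\cite{TZS,SU}. Zuckerman~\cite{Zuck} obtained degree $O(N)$ for sources of min-entropy $\Omega(N)$, losing an arbitrarily small constant fraction of the entropy. Theorem~\ref{main} gives degree $O(N)$ and loss $O(N^\epsilon)$, with no condition on the entropy rate.

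Our construction uses several earlier ideas. Extracting from blocks, last block first, is due to Nisan and Zuckerman~\cite{NZ}. Trying a fixed family of ways to cut a string is the method of~\cite{SSZ,TaShma,TUZ}. We also use the folded Reed--Solomon codes of Guruswami and Rudra~\cite{GR}, which were viewed as condensers in~\cite{GUV}. What is new is a family of cuts whose last blocks have linear total length, together with a chain of extractors whose cost is linear in the length of the last block alone.

\section{Definitions and Preliminary Results}
This section fixes the notation and collects the tools that we take from earlier work.

Logarithms are in base $2$. For a binary string $x$, we write $x(a,b]$ for $x_{a+1}\cdots x_b$. When a function receives a string that is shorter than its input length, the string is padded with zeros. Two distributions are \emph{$\delta$-close} if their total variation distance is at most $\delta$. A random variable has \emph{min-entropy} at least $k$ if it takes each value with probability at most $2^{-k}$. For an integer $k$, its distribution is then a convex combination of uniform distributions on sets of size $2^k$. We fix
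$$\eta=1/32.$$

\begin{definition}
A function $E:\bits^w\times Y\to Z$ is a $(k,\delta)$-\emph{extractor} if $E(x,y)$ is $\delta$-close to uniform on $Z$ whenever $x$ has min-entropy at least $k$ and the \emph{seed} $y$ is uniform on $Y$ and independent of $x$. It is \emph{strong} if, moreover, $(y,E(x,y))$ is $\delta$-close to uniform on $Y\times Z$.
\end{definition}

\begin{definition}
An $(N,k,g,K)$-\emph{disperser} assigns to every $x\in\bits^N$ a set $\Gamma(x)\subseteq\bits^k$ of size at most $g$, so that every $B\subseteq\bits^N$ with $|B|\ge K$ satisfies $|\Gamma(B)|\ge\frac34 2^k$. Here $\Gamma(B)=\bigcup_{x\in B}\Gamma(x)$. Its \emph{degree} is $g$, and its \emph{entropy loss} is $\log(Kg/2^k)$.
\end{definition}

We use three published results. The first is the extractor of Reingold, Vadhan and Wigderson for sources of high min-entropy. Its seed length depends only on $w-k$. If $\sigma$ is larger than necessary, the surplus seed bits are copied to the output.

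\begin{lemma}[\cite{RVW}]\label{rvw}
There is an integer constant $c_0\ge1$ such that, for all integers $w\ge k\ge0$ and $\sigma\ge c_0\log^{c_0}(w-k+2)$, there is a $(k,\eta)$-extractor $\bits^w\times\bits^\sigma\to\bits^{k+\sigma-c_0}$ computable in time $\mathrm{poly}(w,\sigma)$. In particular, its output has at least $k$ bits.
\end{lemma}

The second is the lossless condenser of Guruswami, Umans and Vadhan.

\begin{lemma}[\cite{GUV}]\label{guv}
For all integers $w\ge k\ge1$, there is a function $\bits^w\times\bits^{\rho}\to\bits^{w'}$, computable in time $\mathrm{poly}(w)$, with $\rho=O(\log 2w)$ and $w'=O(k+\log 2w)$, that has the following property. On an input of min-entropy at least $k$ and an independent uniform seed, its output is $\eta$-close to a distribution of min-entropy at least $k$.
\end{lemma}

The third is the construction of Porat and Rothschild.

\begin{lemma}[\cite{PR}]\label{pr}
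Given $m\ge2$ items and an integer $e\ge1$, one can construct in time $\mathrm{poly}(m,e)$ a family of $O(e^2\log m)$ tests such that, for every item $x$ and every set of at most $e$ other items, some test contains $x$ and none of those items.
\end{lemma}

Extractors with a very short output can be found by a standard derandomization.

\begin{lemma}\label{small}
For integers $t\ge1$ and $u\ge t+10$, the table of a strong $(t+10,\eta)$-extractor $\bits^u\times[2^{10}u]\to\bits^t$ can be computed in time $2^{O(u2^t)}$.
\end{lemma}
\begin{proof}
Let $K=2^{t+10}$ and $g=2^{10}u$, and choose the table of $E$ uniformly at random. Consider $A\subseteq\bits^u$ of size $K$ and $T\subseteq[g]\times\bits^t$. Call $(A,T)$ bad if the fraction of pairs $(x,y)\in A\times[g]$ with $(y,E(x,y))\in T$ exceeds $|T|/(g2^t)+\eta$. By Hoeffding's inequality, this has probability at most $\exp(-2\eta^2Kg)$. There are at most $2^{uK}2^{g2^t}=2^{2\eta^2Kg}$ pairs $(A,T)$, so the expected number of bad pairs is less than $1$.

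Fix the bits of the table one at a time, never increasing the conditional expectation. For each $(A,T)$, the conditional probability is a tail of a sum of $Kg$ independent indicators, and dynamic programming computes it exactly. The final table has no bad pair. \qed
\end{proof}

Finally, we describe how the entropy of a set $B\subseteq\bits^N$ is spread along the coordinates. For a string $\pi$, let $B_\pi$ be the set of members of $B$ that begin with $\pi$. For $x\in B$, define
$$f_x(i)=\log\frac{|B|}{|B_{x(0,i]}|},\qquad 0\le i\le N.$$
The function $f_x$ is non-decreasing, $f_x(0)=0$ and $f_x(N)=\log|B|$. We call $x$ \emph{$(h,\tau)$-typical} if $f_x(h)<h+\tau$ and $f_x(i+1)-f_x(i)<\tau$ for all $h\le i<N$.

\begin{lemma}\label{typical}
At most a $(2(N-h)+1)2^{-\tau}$ fraction of $B$ is not $(h,\tau)$-typical.
\end{lemma}
\begin{proof}
There are $2^h$ prefixes of length $h$. Those with $|B_\pi|\le2^{-h-\tau}|B|$ account for at most $2^{-\tau}|B|$ strings. Similarly, for each prefix $\pi$ of length $i$, at most $2\cdot2^{-\tau}|B_\pi|$ members of $B_\pi$ have $f_x(i+1)-f_x(i)\ge\tau$. Sum over $\pi$ and $i$. \qed
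\end{proof}

\section{Dispersers of Linear Degree}
Our goal here is the following theorem.

\begin{theorem}\label{main}
For every constant $\epsilon\in(0,1)$ there is a constant $C\ge1$ such that, for all integers $N>k\ge0$ and $L=N-k$, an
$$\left(N,\ k,\ CL,\ 2^{k+CL^\epsilon}\right)\mbox{-disperser}$$
can be constructed deterministically in time $\mathrm{poly}(2^N)$.
\end{theorem}

The degree is optimal up to a constant factor, unless it is already comparable to $2^k$. Indeed, every $(N,k,g,K)$-disperser with $g\le 2^k/4$ has $g=\Omega(N-\log K)$~\cite{RT}.

\subsection{Extractors with Few Seeds}
We first reduce extraction from a long string to extraction from a short one, by a code of constant rate. The next lemma is a case of the list recovery of folded Reed--Solomon codes~\cite{GR}. We include their argument with the parameters that we need.

\begin{lemma}\label{code}
Let $\mu\ge5$ and $w$ be integers, $v=\lceil\log w\rceil+10$ and $u=16\mu v$, and suppose $w\ge u$. There is a map $G:\bits^w\to(\bits^u)^\nu$, computable in time $\mathrm{poly}(w)$, with $w\le\nu u=O(w)$ and the following property. For any sets $T_0,\ldots,T_{\nu-1}\subseteq\bits^u$ of size at most $2^\mu$, at most $2^{u/2}$ strings $x$ satisfy $G(x)_i\in T_i$ for $\eta\nu$ or more indices $i$.
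\end{lemma}
\begin{proof}
Let $m=8\mu$, $q=2^v$, $\kappa=\lceil w/v\rceil$ and $\nu=\lceil288\kappa/m\rceil$. Since $\kappa\ge m$,
$$288\kappa\le\nu m\le289\kappa .$$
Hence $2\nu m\le q-1$, and $\nu u=2\nu mv$ lies between $w$ and $O(w)$. Let $\alpha$ generate $\F_q^*$. Encode $x$ injectively as a polynomial $P\in\F_q[Z]$ of degree less than $\kappa$, and put
$$G(x)_i=\left(P(\alpha^{2mi}),P(\alpha^{2mi+1}),\ldots,P(\alpha^{2mi+2m-1})\right).$$
Each such symbol has $2mv=u$ bits.

For every $i$, every $(z_0,\ldots,z_{2m-1})\in T_i$ and every $0\le j<m$, consider the point $(\alpha^{2mi+j},z_j,\ldots,z_{j+m-1})$ of $\F_q^{m+1}$. There are at most $\nu m2^\mu$ points. Vanishing with multiplicity $\mu$ at one point imposes
$$\binom{\mu+m}{m+1}=\binom{9\mu}{\mu-1}<2^{5\mu}$$
homogeneous linear conditions on a polynomial. The total number of conditions is less than $289\kappa2^{6\mu}<\kappa2^m$. So there is a non-zero polynomial $F(Z,Y_0,\ldots,Y_{m-1})$, of degree less than $\kappa$ in $Z$ and at most $1$ in each $Y_j$, that vanishes with multiplicity at least $\mu$ at all the points.

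Suppose $G(x)_i\in T_i$ for at least $\eta\nu$ indices. The polynomial
\begin{equation}\label{identity}
F\left(Z,P(Z),P(\alpha Z),\ldots,P(\alpha^{m-1}Z)\right)
\end{equation}
has degree less than $(m+1)\kappa\le9\mu\kappa$. It has at least $\eta\nu m\ge9\kappa$ distinct roots, each of multiplicity at least $\mu$. Therefore it is the zero polynomial.

It remains to count the $P$ for which (\ref{identity}) is zero. The polynomial $H=Z^{q-1}-\alpha$ is irreducible over $\F_q$ (see~\cite{GR}). Since $Z^q\equiv\alpha Z$, we have $P(\alpha^jZ)\equiv P^{q^j}$ modulo $H$. Divide $F$ by the largest power of $H$ that divides it, which keeps (\ref{identity}) equal to zero. Then reduce modulo $H$ and substitute $Y_j=W^{q^j}$. Distinct multilinear monomials become distinct powers of $W$. We thus obtain a non-zero polynomial in $W$, of degree less than $q^m$, over the field $\F_q[Z]/(H)$. Each $P$ that we are counting is a root of it, and distinct $P$ are distinct modulo $H$. So there are at most $q^m=2^{u/2}$ of them. \qed
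\end{proof}

\begin{lemma}\label{compose}
In the setting of Lemma~\ref{code}, let $E':\bits^u\times Y\to Z$ be a $(\mu,\eta)$-extractor. Then $E(x,(i,y))=E'(G(x)_i,y)$ is a $(u,3\eta)$-extractor with $\nu|Y|$ seeds. If $E'$ is strong, then so is $E$.
\end{lemma}
\begin{proof}
Let $x$ have min-entropy at least $u$. Let $T_i$ be the set of values that $G(x)_i$ takes with probability greater than $2^{-\mu}$, and let $\delta_i=\Pr[G(x)_i\in T_i]$. Then $|T_i|\le2^\mu$. By Lemma~\ref{code}, the average of the $\delta_i$ is at most $2^{u/2}2^{-u}+\eta\le2\eta$.

Moving the excess probability of the values in $T_i$ to other values shows that $G(x)_i$ is $\delta_i$-close to a distribution of min-entropy at least $\mu$. So the error for a fixed $i$ is at most $\delta_i+\eta$. Now average over $i$. \qed
\end{proof}

We now fix the parameters for Theorem~\ref{main}. Let
\begin{align*}
J&=\lceil3/\epsilon\rceil, & M&=\lceil L^{1/J}\rceil, & L'&=M^J,\\
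\sigma&=\lceil c_0\log^{c_0}(L'+2)\rceil, & t&=\lceil2\log M\rceil, & s&=16(\sigma+t+10)(\lceil\log L'\rceil+10).
\end{align*}
Then $L\le L'\le2^JL$, $s=(\log L)^{O(1)}$ and $2^s\ge8L'$. We assume for now that $L$ exceeds a sufficiently large constant that depends on $\epsilon$. In particular, $\sigma\ge5$ and $M\ge s$.

The next lemma gives two extractors. The first has a linear number of seeds. Its seed and its output together form a seed for the second, whose input is $M$ times longer.

\begin{lemma}\label{pair}
For each $w\in\{M,M^2,\ldots,M^{J-1}\}$ there are a set $Y_w$ of size $O(w)$ and
\begin{enumerate}
\item a strong $(s,3\eta)$-extractor $E_w:\bits^w\times Y_w\to\bits^t$,
\item an $(s,4\eta)$-extractor $E^*_w:\bits^{Mw}\times(Y_w\times\bits^t)\to\bits^\sigma$.
\end{enumerate}
Both are computable in time $2^{O(M^2s)}$.
\end{lemma}
\begin{proof}
For the first, apply Lemma~\ref{compose} to length $w$ with $\mu=t+10$, and take $E'$ from Lemma~\ref{small}. Here $u\le s\le w$. The number of seeds is $|Y_w|=2^{10}\nu u$, so $w\le|Y_w|=O(w)$. The time is dominated by that of Lemma~\ref{small}.

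For the second, apply Lemma~\ref{compose} to length $Mw$ with $\mu=\sigma$. Again $u\le s$. Take $E'$ from Lemma~\ref{rvw} and keep $\sigma$ bits of its output. The seed of $E'$ has $O(\log^{c_0}s)=o(\log M)$ bits. We obtain an $(s,3\eta)$-extractor whose number of seeds is
$$g\le wM^{1+o(1)}\le\eta wM^2\le\eta|Y_w|2^t.$$
Number the elements of $Y_w\times\bits^t$ and reduce the numbers modulo $g$. This turns a uniform element into a seed that is $\eta$-close to uniform, and adds $\eta$ to the error. \qed
\end{proof}

\subsection{A Family of Cuts of Linear Total Length}
Pad all the strings with zeros to length $k+L'$. For $0\le j\le J$, a \emph{window of level $j$} is an interval of coordinates
$$\left(k+iM^j,\ k+(i+1)M^j\right],\qquad 0\le i<M^{J-j}.$$
The windows form a complete $M$-ary tree of depth $J$. A \emph{cut} is a triple $(a,b,c)$ in which $(b,c]$ is a window of one of the levels $1,\ldots,J-1$, and $a$ is the left end of its parent. There are at most $L'$ cuts. Each has $b-a\le M(c-b)$, and
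\begin{equation}\label{total}
\sum_{(a,b,c)}(c-b)=(J-1)L'=O(L).
\end{equation}

\begin{lemma}\label{structure}
Let $\Delta=2s(J^2M^2+2)$ and $|B|\ge2^{k+\Delta}$. There are a cut $(a,b,c)$ and a random variable $x$ with values in $B$ such that
\begin{enumerate}
\item $x(0,a]$ has min-entropy at least $k$,
\item given any value of $x(0,a]$, the block $x(a,b]$ has min-entropy at least $s$,
\item given any value of $x(0,b]$, the block $x(b,c]$ has min-entropy at least $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau=2s$. Say that a string $x\in B$ \emph{fits} the cut $(a,b,c)$ if
$$f_x(a)\ge k+\tau,\qquad f_x(b)-f_x(a)\ge\tau,\qquad f_x(c)-f_x(b)\ge\tau.$$

We first show that every $(k,\tau)$-typical $x$ fits some cut. Suppose that it fits none. Let $a_0$ be the least index with $f_x(a_0)\ge k+\tau$. By typicality, $a_0>k$ and $f_x(a_0)<k+2\tau$. Call a window \emph{late} if its left end is at least $a_0$. The \emph{gain} of a window is the increase of $f_x$ across it.

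We claim that a late window of level $j$ has gain at most $(jM+1)\tau$. For $j=0$, this is typicality. Consider a late window of level $j\ge1$ with left end $a$. We may assume that its gain is at least $\tau$. Let $W$ be its first child at whose right end $f_x$ is at least $f_x(a)+\tau$. The children before $W$ have total gain less than $\tau$. Each child $(b,c]$ after $W$ also has gain less than $\tau$. For $j=1$ this is typicality, and for $j>1$ a larger gain would make $x$ fit $(a,b,c)$. By induction, the gain of $W$ is at most $((j-1)M+1)\tau$. The other children add at most $M\tau$, and the claim follows.

Since $a_0>k$, the interval $(a_0,k+L']$ is a disjoint union of at most $JM$ late windows of levels less than $J$. Each has gain at most $JM\tau$. Therefore
$$\log|B|=f_x(k+L')<k+2\tau+J^2M^2\tau=k+\Delta,$$
which contradicts the assumption on $B$.

By Lemma~\ref{typical}, at least half of $B$ is typical. So there is a cut $(a,b,c)$ such that the set $B'$ of strings that fit it has size at least $\theta|B|$, where $\theta=1/(2L')$. Note that $(\theta/4)2^\tau\ge2^s$.

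Call a prefix $\pi'$ of length $b$ \emph{good} if $|B_{\pi'}\cap B'|\ge(\theta/2)|B_{\pi'}|>0$. Let $B''$ be the set of members of $B'$ whose prefix of length $b$ is good. Then $|B''|\ge(\theta/2)|B|$. Call a prefix $\pi$ of length $a$ \emph{good} if $|B_\pi\cap B''|\ge(\theta/4)|B_\pi|>0$. Every good prefix extends to a string that fits the cut. This gives three estimates.
\begin{itemize}
\item The good prefixes $\pi$ of length $a$ account for at least $(\theta/4)|B|$ strings, and each has $|B_\pi|\le2^{-k-\tau}|B|$. So there are at least $2^k$ of them.
\item For a good $\pi$, its good extensions $\pi'$ of length $b$ account for at least $(\theta/4)|B_\pi|$ strings, and each has $|B_{\pi'}|\le2^{-\tau}|B_\pi|$. So there are at least $2^s$ of them.
\item For a good $\pi'$, every $x\in B_{\pi'}\cap B'$ has $|B_{x(0,c]}|\le2^{-\tau}|B_{\pi'}|$. So the members of $B_{\pi'}$ have at least $2^s$ distinct prefixes of length $c$.
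\end{itemize}
Choose uniformly a good $\pi$, then a good extension $\pi'$, and then one of these prefixes of length $c$. Let $x$ be any member of $B$ that begins with it. \qed
\end{proof}

\subsection{The Construction}
\begin{proof}[of Theorem~\ref{main}]
If $L$ is bounded by a constant, choose $C$ with $CL^\epsilon\ge L$ and let $\Gamma(x)=\{x(0,k]\}$. The only set to consider is then $B=\bits^N$. So let $L$ be large.

Lemma~\ref{rvw} gives a $(k,\eta)$-extractor $E:\bits^{k+L'}\times\bits^\sigma\to\bits^k$. For every cut $(a,b,c)$ and every $y\in Y_w$, where $w=c-b$, compute
\begin{align*}
z_1&=\big(y,\ E_w(x(b,c],\,y)\big),\\
z_2&=E^*_w(x(a,b],\,z_1),\\
z_3&=E(x(0,a],\,z_2),
\end{align*}
and put $z_3$ in $\Gamma(x)$. By Lemma~\ref{pair} and (\ref{total}), $|\Gamma(x)|=O(L)$. We have $M^2s=O(L^\epsilon)$. Hence $\Delta=O(L^\epsilon)$, and the whole construction takes time $\mathrm{poly}(2^N)$.

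Let $|B|\ge2^{k+\Delta}$. Take the cut and the random variable $x$ of Lemma~\ref{structure}, and an independent uniform $y\in Y_w$. Given any value of $x(0,b]$, the pair $z_1$ is $3\eta$-close to uniform. Since $z_3$ is a function of $x(0,b]$ and $z_1$, replacing $z_1$ by an independent uniform value changes the distribution of $z_3$ by at most $3\eta$. After this replacement, $z_2$ is $4\eta$-close to uniform given any value of $x(0,a]$. Replace $z_2$ too by an independent uniform value. Now $z_3$ is $\eta$-close to uniform.

Thus the original $z_3$ is $8\eta$-close to uniform, and $8\eta=1/4$. It always lies in $\Gamma(B)$. Therefore $|\Gamma(B)|\ge\frac342^k$. \qed
\end{proof}

The later rounds need a disperser with a smaller loss, and they can afford a larger degree. The following is a version of the disperser of~\cite{TUZ} whose parameters depend on $N-k$ and not on $N$. The proof follows theirs.

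\begin{lemma}\label{second}
There is a constant $c_1\ge1$ such that, for all integers $N>k\ge0$ and $g=(2(N-k))^{c_1}$, an $(N,k,g,2^kg)$-disperser can be constructed deterministically in time $\mathrm{poly}(2^N)$.
\end{lemma}
\begin{proof}
Let $L=N-k$. If $k=0$ or $L$ is bounded by a constant, then $\Gamma(x)=\{x(0,k]\}$ works for a large $c_1$. So we may assume that $k\ge1$ and that $\sigma:=\lceil c_0\log^{c_0}(2L+2)\rceil$ is at most $L$.

Let $m=\min(k,\sigma)$. Apply Lemma~\ref{guv} to length $2L$ and min-entropy $m$. Then apply Lemma~\ref{rvw}, with an independent seed, to the resulting $O(\sigma)$ bits. The two seeds have $O(\log L)$ bits in total. We obtain an $(m,2\eta)$-extractor $S:\bits^{2L}\times Y\to\bits^m$ with $|Y|=L^{O(1)}$. If $k\le\sigma$, then $N\le2L$, and $\Gamma(x)=\{S(x,y):y\in Y\}$ is the required disperser.

Let $k>\sigma$ and $h=k-\sigma+c_0$. Then $0<N-h\le2L$, and Lemma~\ref{rvw} gives an $(h,\eta)$-extractor $E:\bits^N\times\bits^\sigma\to\bits^k$. Define
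$$\Gamma(x)=\big\{E\big(x(0,a],\,S(x(a,N],y)\big)\ :\ h<a\le N,\ y\in Y\big\}.$$
The degree is $L^{O(1)}$.

Let $\tau=\log(16L)$ and $|B|\ge2^{k+c_0+2\tau}=2^k\cdot O(L^2)$. By Lemma~\ref{typical}, at least half of $B$ is $(h,\tau)$-typical. For a typical $x$, the least $a$ with $f_x(a)\ge h+\tau$ satisfies $a>h$ and $f_x(a)<h+2\tau$. Hence
$$2^\sigma\le|B_{x(0,a]}|\le2^{-h-\tau}|B|.$$
One value of $a$ serves at least $|B|/(4L)$ typical strings. By the upper bound, these strings have at least $2^h$ distinct prefixes of length $a$. Choose such a prefix $\pi$ uniformly, and then a uniform $x\in B_\pi$. By the lower bound, $S(x(a,N],y)$ is $2\eta$-close to uniform given $\pi$. So the output of $E$ is $3\eta$-close to uniform, and $|\Gamma(B)|\ge\frac342^k$. \qed
\end{proof}

\section{Non-Adaptive and Explicit}
We turn to group testing, starting with a single round. Identify the items with distinct strings in $\bits^N$. A disperser defines, for each $z\in\bits^k$, the set of items
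$$Q_z=\{x: z\in\Gamma(x)\}.$$
The following use of these sets is known~\cite{INR,Cher}.

\begin{lemma}\label{sieve}
Let $\Gamma$ be an $(N,k,g,K)$-disperser with $2^k\ge2dg$. Make the $2^k$ tests $Q_z$, and let $X'$ be the set of items that lie in no negative test. Then $I\subseteq X'$ and $|X'|<K$.
\end{lemma}
\begin{proof}
A defective item lies only in positive tests, so $I\subseteq X'$. The test $Q_z$ is positive exactly when $z\in\Gamma(I)$. Therefore $\Gamma(X')\subseteq\Gamma(I)$, and $|\Gamma(X')|\le dg\le\frac122^k$. This forces $|X'|<K$. \qed
\end{proof}

The next theorem is result (1) of Figure~\ref{results}.

\begin{theorem}\label{one}
Let $\epsilon\in(0,1)$ be a constant and $|I|\le d\le n/2$. There is an explicit non-adaptive algorithm that makes $O(d\lambda)$ tests and outputs a set $X'\supseteq I$ of size at most $d\,2^{O(\lambda^\epsilon)}$, where $\lambda=\log(n/d)$.
\end{theorem}
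\begin{proof}
Let $C$ be the constant of Theorem~\ref{main}. Put $g=C\lambda$, $N=\lceil\log n\rceil$ and $k=\lceil\log(2dg)\rceil$. Then $2^k\le4dg=O(d\lambda)$. If $k\ge N$, test each item by itself. Otherwise $1\le N-k\le\lambda$, and Theorem~\ref{main} gives an $(N,k,g,2^{k+C\lambda^\epsilon})$-disperser in time $\mathrm{poly}(n)$. By Lemma~\ref{sieve}, the $2^k$ tests leave at most $4Cd\lambda\,2^{C\lambda^\epsilon}=d\,2^{O(\lambda^\epsilon)}$ items. \qed
\end{proof}

An output of size $K$ contains only $\binom Kd$ sets of size $d$. So any deterministic algorithm with this guarantee makes at least $\log\big(\binom nd/\binom Kd\big)\ge d(\lambda-O(\lambda^\epsilon))$ tests.

We next show how to detect most of the defective items in a given set of candidates. As in~\cite{Indyk,CK}, a disperser spreads the items over buckets, and each bucket is tested with a small family of its own. The decoding rule is the one used in~\cite{BH}.

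\begin{lemma}\label{most}
There is a constant $c_2\ge1$ such that the following holds. Let $h\ge1$ and $0<\gamma\le1$, and suppose that a set $X'\supseteq I$ with $|X'|\le d2^h$ is given. There is a deterministic non-adaptive algorithm that runs in time $\mathrm{poly}(d2^h/\gamma)$, makes at most $d(2h/\gamma)^{c_2}$ tests, and outputs a subset of $I$ that misses at most $\gamma d$ defective items.
\end{lemma}
\begin{proof}
Let $N=\lceil\log(d2^h)\rceil$, $g=(Ah/\gamma)^{c_1}$ and $e=\lceil8g^2/\gamma\rceil$. The absolute constant $A$ is chosen so large that
\begin{equation}\label{choice}
2\big(h+\log(1/\gamma)+\log g+2\big)\le Ah/\gamma.
\end{equation}
We construct at most $d$ subsets of $X'$, called \emph{buckets}. A bucket is \emph{light} if it has at most $e2^h$ items and at most $e$ defective items. We show that all but at most $\gamma d$ defective items lie in a light bucket.

If $\gamma d<g$, then $d\le e$, and the single bucket $X'$ is light. Otherwise, let $k=\lfloor\log(\gamma d/g)\rfloor$. Then $0\le k<N$, and $(2(N-k))^{c_1}\le g$ by (\ref{choice}). So Lemma~\ref{second} gives an $(N,k,g,\gamma d)$-disperser. The buckets are its sets $Q_z$. Since $2^k>\gamma d/(2g)$, we have $e\ge4dg/2^k$. Each item lies in at most $g$ buckets. Hence at most a quarter of the buckets have more than $e$ defective items, and at most a quarter have more than $e2^h$ items. Let $B$ be the set of defective items that lie in no light bucket. Then $|\Gamma(B)|\le\frac122^k$, and so $|B|<\gamma d$.

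For each bucket with at most $e2^h$ items, make the tests of Lemma~\ref{pr} on that bucket. A bucket with one item is tested directly. The number of tests is $O(de^2(h+\log e))=d(2h/\gamma)^{O(1)}$. Discard every item that lies in a negative test. Then output every item that is the only remaining member of some positive test.

No defective item is discarded, so each output item is defective. In a light bucket, every item lies in a test that contains no other defective item. Thus the non-defective items of the bucket are discarded, and its defective items are output. \qed
\end{proof}

Taking $X'=X$ and $h=\lambda$ gives result (2) of Figure~\ref{results}.

\begin{theorem}\label{onesome}
Let $\gamma\in(0,1)$ be a constant and $|I|\le d\le n/2$. There is an explicit non-adaptive algorithm that makes $d\,(2\log(n/d))^{O(1)}$ tests and detects all but at most $\gamma d$ of the defective items.
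\end{theorem}

\section{Two Rounds and Explicit}
A second round brings the number of tests down to the optimum. The next theorem is result (3) of Figure~\ref{results}.

\begin{theorem}\label{two}
There is an absolute constant $\beta>0$ such that the following holds. Let $\gamma\in(0,1)$ be a constant and $|I|\le d\le n/2$. There is an explicit two-round algorithm that makes $O(d\log(n/d))$ tests and outputs a subset of $I$ that misses at most $\gamma d/\log^\beta(n/d)$ defective items.
\end{theorem}
\begin{proof}
Let $\beta=1/(2c_2)$. In the first round, run the algorithm of Theorem~\ref{one} with $\epsilon=\beta$. It returns $X'\supseteq I$ with $|X'|\le d2^h$, where $1\le h=O(\lambda^\beta)$. In the second round, apply Lemma~\ref{most} to $X'$, with $\gamma/\lambda^\beta$ in place of $\gamma$. The number of tests in this round is
$$d\left(2h\lambda^\beta/\gamma\right)^{c_2}=O\left(d\lambda^{2\beta c_2}\right)=O(d\lambda).$$
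Both rounds take time $\mathrm{poly}(n)$. \qed
\end{proof}

In the setting of~\cite{BH}, the algorithm is given $D$ with $|I|/4\le D\le4|I|$ and has to detect $\ell\le|I|/4$ defective items. Theorem~\ref{two} with $d=4D$ and $\gamma=1/32$ detects at least half of $I$. (If $4D>n/2$, individual tests suffice.) By~\cite[Theorem~2]{BH}, detecting $\ell$ out of exactly $d\le n/2$ defective items requires $\ell\log(n/d)$ tests from any deterministic algorithm, with any number of rounds. So the number of tests in Theorem~\ref{two} is optimal up to a constant factor.

\section{Three Rounds and Explicit}
We end with the detection of all the defective items, which is result (4) of Figure~\ref{results}.

\begin{theorem}\label{three}
Let $|I|\le d\le n/2$. There is an explicit three-round algorithm that makes $O(d\log(n/d))$ tests and outputs $I$.
\end{theorem}
\begin{proof}
The three rounds are as follows.
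\begin{enumerate}
\item Run the algorithm of Theorem~\ref{one} with $\epsilon=1/(2c_1)$. It returns $X'\supseteq I$ with $|X'|\le d2^h$, where $1\le h=O(\lambda^\epsilon)$.
\item Let $g=(2h)^{c_1}$, $N=\lceil\log(d2^h)\rceil$ and $k=\lceil\log(2dg)\rceil$. If $k\ge N$, then $|X'|\le4dg$, and we put $X''=X'$. Otherwise $1\le N-k\le h$. Identify $X'$ with a subset of $\bits^N$, and apply Lemma~\ref{sieve} to the disperser of Lemma~\ref{second}. This makes $2^k\le4dg$ tests and returns $X''\supseteq I$ with $|X''|\le4dg^2$.
\item Test each item of $X''$ by itself.
\end{enumerate}
Since $g^2=O(\lambda^{2\epsilon c_1})=O(\lambda)$, every round makes $O(d\lambda)$ tests. Every round takes time $\mathrm{poly}(n)$. \qed
\end{proof}

This matches the counting bound $\log\binom nd\ge d\log(n/d)$ up to a constant factor.

\end{document}
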